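\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{The Connectivity Threshold for Exact Average Consensus via Peak-Limited Non-Coherent Over-the-Air Aggregation with Unknown Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study average consensus among half-duplex agents that transmit simultaneously over noisy, non-coherent fading channels. The agents share a clock and know their own noise powers. Their transmissions are peak-limited, and they are not told which links are present. Time is divided into known windows of lengths $L_1,L_2,\ldots$, and over each window the directed links with signal-to-noise ratio at least a given $\rho$ form a strongly connected graph. For any given circularly symmetric fading law, with fading independent across links and time, we find an explicit function $w$ such that average consensus can be guaranteed on all these networks if and only if $\sum_m w(L_m)=\infty$. If the series diverges, a nonlinear protocol converges to the exact initial average, almost surely and in mean square. Given a bound on the number of agents, its mean square error is exponentially small in the partial sums of the series, and no protocol has a worst-case exponent of larger order in time. If the series converges, no protocol guarantees even an unbiased random limit on undirected networks. Under Rayleigh fading, windows of length of order $k^\delta$ at time $k$ can be tolerated exactly when $\delta\le\max\{1/2,\rho/(1+\rho)\}$.
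\end{abstract}

\section{Introduction}
Computing an average is a basic step in distributed estimation, control and learning. In a wireless network, a separate resource block for each transmitter becomes expensive as the number of agents grows. Over-the-air aggregation instead lets the signals add up in the channel and computes with their sum~\cite{molinari}. A transmitter cannot align its phase at several receivers at once, so decentralized systems call for non-coherent schemes, in which information is carried by energy.

Yang, Chen, Huang, Dey and Shi~\cite{yang} analyzed such a scheme for half-duplex agents under Rayleigh fading and receiver noise. Using stochastic approximation, as in~\cite{li}, they proved convergence in mean square and almost surely to a common random variable whose expectation is the initial average~\cite[Theorems 2, 3, 5 and 6]{yang}. Their graphs are undirected and jointly connected over windows of a fixed length, and each agent knows the mean gains of its links. They leave directed graphs open.

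The randomness of the limit can be removed when the mean gains are fixed and reciprocal. The non-coherent gradient method of Michelusi~\cite{michelusi}, applied to quadratic costs, reaches the exact average with mean square error $O(k^{-1/2})$ after $k$ steps. Deng, Chen and Larsson~\cite{deng} prove exact mean square convergence with power control and row-stochastic mixing. A different line of work asks how weak the connectivity may be. Chen, Wang, Chen and Yin~\cite{chen} let the windows grow like $k^\delta$ and showed that $\delta=1/2$ is critical for linear stochastic approximation with additive link noise on balanced graphs. That threshold concerns one family of protocols, on links without fading or interference.

In this paper, we determine how long the windows may be in the channel model of~\cite{yang}, over all peak-limited protocols that are not given the link states. The contributions are as follows.
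\begin{itemize}
\item[1)] We give a series test on the window lengths under which a protocol reaches the exact average, almost surely and in mean square (Theorem~\ref{thm:upper}). The graphs may be directed and unbalanced. The agents need no identifiers and know neither the gains nor the network size. The fading may have any known circularly symmetric law. Bounded windows always pass the test, which strengthens the conclusion of~\cite{yang} under weaker assumptions on the network (Corollary~\ref{cor:bounded}).
\item[2)] We prove that the test is necessary, even for undirected graphs and for the weaker notion of consensus used in~\cite{yang} (Theorem~\ref{thm:lower}). For a fixed known network size, the two theorems determine the optimal worst-case error exponent up to a constant factor.
\item[3)] Under Rayleigh fading with signal-to-noise ratio (SNR) at least $\rho$, the critical growth exponent of the windows is $\max\{1/2,\rho/(1+\rho)\}$. One protocol attains it without knowing $\rho$ or the windows (Theorem~\ref{thm:poly}). For bounded fading the exponent is $1/2$ at every SNR, so the gain beyond $1/2$ is due to the fading itself.
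\end{itemize}

Several ingredients are known. Detecting a link that is rarely present resembles sparse mixture detection~\cite{caiwu}. In particular, the exponent in 3) is the detection boundary for independent Gaussian samples of which a small fraction has larger variance~\cite{cjj,arias}. The series test is in the spirit of Kakutani's dichotomy~\cite{kakutani}. Our protocol uses the superimposed codes of Kautz and Singleton~\cite{kautz} and on--off flooding, as in work on beeping networks~\cite{czumaj,ashkenazi,davies}. Randomization was used for averaging in anonymous directed networks in~\cite{charron}. What we add is the matching pair of bounds for interactive protocols, valid for arbitrary window lengths and in the critical cases.

Section~\ref{sec:system} presents the model and the protocol. Section~\ref{sec:analysis} states the main results, and Section~\ref{sec:extension} treats unknown windows. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

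\emph{Notations:} Throughout, $\zeta\sim\mathcal{CN}(0,1)$ is independent of the other variables in the expression where it appears, so $\PP(|\zeta|^2>t)=e^{-t}$ for $t\ge0$. We write $\mathbf 1\{\cdot\}$ for an indicator and $D(\cdot\Vert\cdot)$ for relative entropy. The relation $f\asymp g$ means that $f/g$ lies between two positive constants.

\section{System Description}\label{sec:system}
\subsection{Multi-agent Systems}
There are $N\ge2$ agents, indexed by $\mathcal V=\{1,\ldots,N\}$, with a common step counter $k=1,2,\ldots$. The initial states lie in a known interval, which we scale so that $x_i(0)\in[0,1]$. Their average is $\bar x$, and $x_i(k)$ is the state of agent $i$ after step $k$.

\begin{definition}[Mean square average consensus~\cite{li,yang}]\label{def:ms}
This holds if all $x_i(k)$ converge in mean square to one square-integrable random variable $x^*$ with $\E[x^*]=\bar x$.
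\end{definition}

\begin{definition}[Exact average consensus]\label{def:exact}
This holds if $x_i(k)\to\bar x$ almost surely and in mean square for every $i$.
\end{definition}

\subsection{Communication Mechanism}
We use the half-duplex mechanism of~\cite{yang}. A step has two slots. Agent $i$ chooses a slot $\gamma_i(k)\in\{0,1\}$, sends a symbol $s_i(k)\in\mathbb C$ in it, and listens in the other. We impose the peak constraint $|s_i(k)|^2\le P$. Agent $i$ receives
\begin{equation}\label{eq:channel}
y_i(k)=\sum_{j\ne i}\Gamma_{ij}(k)h_{ij}(k)s_j(k)+n_i(k),
\end{equation}
where $\Gamma_{ij}(k)=\mathbf 1\{\gamma_i(k)\ne\gamma_j(k)\}$, $n_i(k)\sim\mathcal{CN}(0,\sigma_i^2)$ with $\sigma_i>0$ known to agent $i$, and
\[
h_{ij}(k)=\sqrt{\Lambda_{ij}(k)}\,\eta_{ij}(k).
\]
The $\eta_{ij}(k)$ are copies of a circularly symmetric variable $\eta$ with $\E|\eta|^2=1$. All fading and noise variables are independent. Rayleigh fading is the case $\eta\sim\mathcal{CN}(0,1)$.

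A \emph{network} is a deterministic sequence of mean gains $\Lambda_{ij}(k)\ge0$. The SNR of the link $j\to i$ is $\rho_{ij}(k)=P\Lambda_{ij}(k)/\sigma_i^2$. We call the network \emph{undirected} if $\rho_{ij}(k)=\rho_{ji}(k)$ always. For equal noise powers, this is reciprocity of the mean gains.

In a \emph{protocol}, each agent has an independent private random seed. Its slot and symbol at step $k$ are measurable functions of $x_i(0)$, its seed and $y_i(1),\ldots,y_i(k-1)$. The state $x_i(k)$ may also depend on $y_i(k)$. These functions may not depend on the sequence of gains, and are otherwise arbitrary.

Fix $\rho>0$. For a set $B$ of steps, let $\mathcal G(B)$ be the directed graph on $\mathcal V$ that contains $j\to i$ if $\rho_{ij}(k)\ge\rho$ for some $k\in B$. Partition the steps into consecutive windows $\T_1,\T_2,\ldots$ of finite lengths $L_1,L_2,\ldots\ge1$.

\begin{assumption}\label{asm:windows}
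For every $m$, $\mathcal G(\T_m)$ is strongly connected.
\end{assumption}

No monotonicity of $L_m$ is assumed. Weaker links may be present, and the gains need not be bounded.

\subsection{Noisy and Non-coherent Over-the-air Aggregation}
After division by $\sigma_i$, a receiver observes $\zeta$ when all agents are silent. It observes $\sqrt\rho\,\eta+\zeta$ when it hears one agent at full power over a link of SNR $\rho$. The likelihood ratio of these two laws at $y$ is $\ell(|y|)$, where
\begin{equation}\label{eq:ell}
\ell(r)=\E\left[e^{-\rho|\eta|^2}\cosh\left(2\sqrt\rho\,r\,\mathrm{Re}\,\eta\right)\right].
\end{equation}
Define
\begin{align}
w(L)&=\E\left[\ell(|\zeta|)\min\left\{\frac{\ell(|\zeta|)}{L},1\right\}\right]\in(0,1],\label{eq:w}\\
I(k)&=\sum_{m:\ \T_m\subseteq\{1,\ldots,k\}}w(L_m).\label{eq:I}
\end{align}
The quantity $w(L)$ measures the information carried by a link that is present at one unknown step out of $L$.

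\subsection{Consensus Protocol}\label{sec:protocol}
The protocol is built from \emph{scores}. These are nondecreasing functions $g_k:[0,\infty)\to[0,1]$, together with numbers $\nu_k\in(0,1]$ such that $\E[g_k(|\zeta|)^2]\le\nu_k$. Put
\[
\mu_k=\E[g_k(|\zeta|)],\qquad V(B)=\sum_{k\in B}\nu_k,
\]
and $V(k)=V(\{1,\ldots,k\})$. We require $V(k)\to\infty$. Steps are grouped into blocks, blocks into rounds, and rounds into epochs. An epoch has two positive integer parameters $n$ and $b$.

\emph{Blocks.} A block $B$ starts after the previous block and ends as soon as
\[
V(B)\ge\kappa_n\triangleq(48n)^2\ln(1000n^3).
\]
Throughout a block, each agent is either active or passive. At every step, all agents choose their slots by fresh fair coins. Active agents send $\sqrt P$ and passive agents send $0$. At the end of the block, a passive agent $i$ becomes active if
\begin{equation}\label{eq:test}
\sum_{k\in B}\left[g_k\!\left(\frac{|y_i(k)|}{\sigma_i}\right)-\mu_k\right]>\frac{V(B)}{24n}.
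\end{equation}

\emph{Rounds.} A round consists of $n$ blocks. Each agent has an input bit and starts active if and only if this bit is $1$. An active agent stays active until the round ends. Its output is then $1$, and the output of a passive agent is $0$. The round is \emph{correct} if every output equals the OR of all the inputs.

\emph{Epochs.} Agent $i$ forms a message of $2b$ bits. It consists of a fresh uniform tag of $b$ bits and the quantized value
\[
2^{-b}\min\{\lfloor2^bx_i(0)\rfloor,2^b-1\}.
\]
The $4^b$ possible messages are assigned codewords of length $4nb$ over an alphabet of $44n$ letters, any two of which agree in fewer than $b$ positions (see Lemma~\ref{lm:property}). The epoch has one round for each pair of a position and a letter, so $176n^2b$ rounds in all. An agent inputs $1$ in the $4nb$ rounds that belong to its codeword and $0$ in the others.

At the end of the epoch, each agent lists the messages for which more than $2nb$ of the corresponding rounds gave it output $1$. Its new state is the mean of the quantized values of the listed messages. The state is unchanged if the list is empty, and at all other times. Thus all states remain in $[0,1]$.

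Epoch $r=1,2,\ldots$ uses $b=2^r$. In the \emph{growing schedule} it uses $n=r$. In a \emph{fixed schedule} all epochs use the same $n$. Every agent runs the same rule on $|y_i(k)|/\sigma_i$, and the whole timetable is deterministic.

\section{Convergence Analysis}\label{sec:analysis}
A link of SNR $\rho$ raises the mean score by
\[
\Delta_k=\E[g_k(|\sqrt\rho\,\eta+\zeta|)]-\mu_k.
\]
For $A\ge1$, we say that the scores are \emph{$A$-matched} to the windows if
\begin{equation}\label{eq:matched}
V(\T_m)\le A\Delta_k\quad\text{for all $m$ and all $k\in\T_m$.}
\end{equation}
Our main choice is, for $k\in\T_m$,
\begin{equation}\label{eq:tuned}
g_k(r)=\min\left\{\frac{\ell(r)}{L_m},1\right\},\qquad \nu_k=\frac{w(L_m)}{L_m}.
\end{equation}

\begin{lemma}\label{lm:property}
The following statements hold.
\begin{itemize}
\item[a)] The law of $\sqrt\rho\,\eta+\zeta$ has density $\ell(|y|)$ with respect to the law of $\zeta$. The function $\ell$ is strictly increasing, and $0<\ell(0)<1$.
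\item[b)] The codewords required in Section~\ref{sec:protocol} exist for all $n,b\ge1$.
\item[c)] The choice~\eqref{eq:tuned} satisfies $\E[g_k(|\zeta|)^2]\le\nu_k$ and is $A$-matched, where $A$ depends only on $\rho$ and the law of $\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:property}.
\end{proof}

\begin{lemma}\label{lm:protocol}
Let Assumption~\ref{asm:windows} hold, and let the scores be $A$-matched with $V(k)\to\infty$. Then the growing schedule, and every fixed schedule with $n\ge2AN$, achieve exact average consensus. For all $i$ and $k$, the error $\E[(x_i(k)-\bar x)^2]$ is at most
\[
C\exp\left(-\frac{cV(k)}{\ln^6(2+V(k))}\right)\quad\text{and}\quad Ce^{-cV(k)},
\]
respectively. The constants $c,C>0$ depend only on $A$ and $N$ in the first case, and only on $n$ in the second.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:protocol}.
\end{proof}

\begin{theorem}\label{thm:upper}
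Let $\sum_mw(L_m)=\infty$, and let the agents know the windows, $\rho$ and the law of $\eta$. With the scores~\eqref{eq:tuned} and the growing schedule, the protocol achieves exact average consensus for every $N$, all initial states, and every network satisfying Assumption~\ref{asm:windows}. Moreover,
\[
\E[(x_i(k)-\bar x)^2]\le C\exp\left(-\frac{cI(k)}{\ln^6(2+I(k))}\right).
\]
If the agents also know a bound $\bar N\ge N$, a fixed schedule achieves exact average consensus with
\begin{equation}\label{eq:upper}
\E[(x_i(k)-\bar x)^2]\le Ce^{-cI(k)}.
\end{equation}
The constants $c,C>0$ depend only on $\rho$, the law of $\eta$, and $N$ or $\bar N$, respectively.
\end{theorem}
\begin{proof}
For~\eqref{eq:tuned} we have $I(k)\le V(k)\le I(k)+1$. Apply Lemma~\ref{lm:property}~c) and Lemma~\ref{lm:protocol}, with $n=\lceil2A\bar N\rceil$ in the fixed schedule.
\end{proof}

The converse allows the agents to have identifiers and to know $N$, the windows, $\rho$, the fading law and all noise powers.

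\begin{theorem}\label{thm:lower}
Fix $N\ge2$ and any protocol, and let $C_0=2\ell(0)^{-4}$.
\begin{itemize}
\item[a)] For every $k$, there are initial states and an undirected network satisfying Assumption~\ref{asm:windows} for which
\begin{equation}\label{eq:lower}
\E[(x_N(k)-\bar x)^2]\ge\tfrac1{64}\,e^{-2C_0(I(k)+1)}.
\end{equation}
\item[b)] If $\sum_mw(L_m)<\infty$, there are initial states and an undirected network satisfying Assumption~\ref{asm:windows} for which mean square average consensus fails.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix $N\ge2$. A protocol that achieves average consensus, for all initial states and all networks satisfying Assumption~\ref{asm:windows}, exists if and only if
\[
\sum_{m=1}^\infty w(L_m)=\infty.
\]
This holds for both Definition~\ref{def:ms} and Definition~\ref{def:exact}. When the series diverges, the optimal worst-case mean square error is $e^{-\Theta(I(k))}$ as $k\to\infty$. For Rayleigh fading,
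\begin{equation}\label{eq:rayleigh}
w(L)\asymp\begin{cases}
1/L,&\rho<1,\\
\ln(1+L)/L,&\rho=1,\\
L^{-1/\rho},&\rho>1.
\end{cases}
\end{equation}
\end{corollary}
\begin{proof}
Only~\eqref{eq:rayleigh} remains to be shown. For Rayleigh fading, $\ell(r)=(1+\rho)^{-1}e^{\rho r^2/(1+\rho)}$, and $|\sqrt\rho\,\eta+\zeta|^2$ has the law of $(1+\rho)|\zeta|^2$. With $M=(1+\rho)L$, Lemma~\ref{lm:property}~a) gives
\[
w(L)=\E\min\Big\{\frac{e^{\rho|\zeta|^2}}M,1\Big\}=\frac1M\Big(1+\int_1^Mu^{-1/\rho}\,du\Big).
\]
Evaluating the integral proves~\eqref{eq:rayleigh}.
\end{proof}

The networks of~\cite{yang} have windows of a constant length $L$ and finitely many positive mean gains. They are therefore covered by the next statement, which also applies to directed graphs.

\begin{corollary}\label{cor:bounded}
Let Assumption~\ref{asm:windows} hold with $L_m=L$ for all $m$. Use the growing schedule with $g_k(r)=\mathbf 1\{r>1\}$ and $\nu_k=1$. This protocol does not depend on $N$, $L$, $\rho$ or the fading law. It achieves exact average consensus, with mean square error at most $C\exp(-ck/\ln^6(2+k))$ for constants $c,C>0$ that depend on those four quantities.
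\end{corollary}
\begin{proof}
Here $\Delta_k$ is the covariance $\Delta$ of $\ell(|\zeta|)$ and $\mathbf 1\{|\zeta|>1\}$. It is positive because $\ell$ is strictly increasing. Apply Lemma~\ref{lm:protocol} with $A=L/\Delta$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} uses the peak constraint and the absence of link state information. It makes no claim about agents that are told which links are currently present, as is implicit in the time-varying protocol of~\cite{yang}.
\end{remark}

\begin{remark}
Our protocol uses the channel of~\cite{yang} but replaces its linear update. It is designed to establish the threshold and the order of the exponent in $k$. We have not optimized its constants, its dependence on $N$, or its memory and decoding cost, which grow with the epoch.
\end{remark}

\section{Extension to Unknown Connectivity Windows}\label{sec:extension}
The scores~\eqref{eq:tuned} depend on the windows and on $\rho$. For Rayleigh fading and polynomially growing windows, this knowledge is not needed for convergence. The following condition is a sliding-window form of the extensible joint connectivity of~\cite{chen}. For $\delta=0$ it is the directed version of the condition in~\cite{yang}.

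\begin{assumption}\label{asm:poly}
For constants $K>0$ and $\delta\in[0,1]$, the graph $\mathcal G(\{k,\ldots,k+\lceil Kk^\delta\rceil-1\})$ is strongly connected for every $k\ge1$.
\end{assumption}

Define
\[
\delta^*=\max\left\{\frac12,\frac{\rho}{1+\rho}\right\},
\]
and consider the scores
\begin{equation}\label{eq:universal}
g_k(r)=\frac{\mathbf 1\{r^2>1\}}{2\sqrt k}+\frac{\mathbf 1\{r^2>\ln k\}}2,\qquad\nu_k=\frac1k.
\end{equation}
The first term responds to many moderate increases of the received energy, and the second to rare peaks. They play the roles of the chi-squared and extremes tests in~\cite{arias}.

\begin{theorem}\label{thm:poly}
Let the fading be Rayleigh.
\begin{itemize}
\item[a)] The growing schedule with the scores~\eqref{eq:universal} does not depend on $N$, $\rho$, $K$ or $\delta$. It achieves exact average consensus whenever Assumption~\ref{asm:poly} holds with $\delta\le\delta^*$.
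\item[b)] Let $\delta>\delta^*$, $K>0$ and $N\ge2$. Every protocol fails to achieve mean square average consensus for some initial states and some undirected network satisfying Assumption~\ref{asm:poly}.
\item[c)] Let $\delta<\delta^*$, and let $N,\rho,K,\delta$ be fixed and known. The optimal worst-case mean square error under Assumption~\ref{asm:poly} is
\[
\exp\left(-k^{1-\delta/\delta^*+o(1)}\right).
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

\section{Examples}\label{sec:examples}
We compare three kinds of fading, for agents that know the parameters. The partitions in Appendix~\ref{app:poly}, parts b) and c), do not depend on the fading law. Through~\eqref{eq:count}, they turn estimates of $w$ into statements about Assumption~\ref{asm:poly}.

\emph{Bounded fading.} If $|\eta|\le R$, then $\ell(r)\le e^{2\sqrt\rho Rr}$, so $\E[\ell(|\zeta|)^2]<\infty$. By~\eqref{eq:w},
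\[
w(1)/L\le w(L)\le\E[\ell(|\zeta|)^2]/L.
\]
Consensus can therefore be guaranteed exactly when $\delta\le1/2$, whatever the SNR.

\emph{Rayleigh fading.} At an SNR of $10$ dB the threshold is $\delta^*=10/11$. At $\delta=1/2$, which is critical for bounded fading, the optimal error is $\exp(-k^{0.45+o(1)})$. In terms of the window index, lengths $L_m=\lceil m^\beta\rceil$ with $\beta\ge0$ can be tolerated exactly when $\beta\le\max\{1,\rho\}$.

\emph{Heavy-tailed fading.} Suppose that $\ln\PP(|\eta|^2>t)=o(t)$, as for a log-normal amplitude. Let $y=\sqrt\rho\,\eta+\zeta$. The event $\{|y|^2>2\ln L\}$ has probability at least $\frac12\PP(\rho|\eta|^2>2\ln L)$, by symmetry of $\zeta$. Its intersection with $\{\ell(|y|)<L\}$ has probability at most $L\cdot L^{-2}$. Hence
\[
w(L)\ge\PP(\ell(|y|)\ge L)\ge L^{-o(1)},
\]
and every $\delta<1$ can be tolerated at every SNR.

\section{Conclusion}\label{sec:conclusion}
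For peak-limited agents without link state information, one series decides whether non-coherent over-the-air average consensus can be guaranteed for a given sequence of connectivity windows. The condition is the same for directed and undirected graphs, and for an exact limit and an unbiased random one. For a fixed known network size, the partial sums give the order of the optimal error exponent. The optimal dependence on the number of agents, and fading that is correlated in time, are not treated here.

\appendices
\section{Proof of Lemma~\ref{lm:property}}\label{app:property}
a) Conditioning on $\eta$ shows that the density ratio at $y$ is
\[
\E\,e^{|y|^2-|y-\sqrt\rho\,\eta|^2}=\E\,e^{-\rho|\eta|^2+2\sqrt\rho\,\mathrm{Re}(\bar\eta y)}\le e^{|y|^2}.
\]
By circular symmetry we may replace $y$ by $|y|$ and average over $\pm\eta$, which gives~\eqref{eq:ell}. The remaining claims follow from $\PP(\mathrm{Re}\,\eta\ne0)>0$.

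b) The fraction of words that agree with a given word in at least $b$ positions is at most
\[
\binom{4nb}{b}(44n)^{-b}\le(e/11)^b<4^{-b}.
\]
Greedy selection in lexicographic order thus yields $4^b$ codewords.

c) Write $L=L_m$, $Z=\ell(|\zeta|)$ and $g=\min\{Z/L,1\}$. Then $\E Z=1$ and
\[
\E[g^2]\le\E[Zg]/L=w(L)/L=\nu_k.
\]
By a),
\[
\Delta_k=\E[(Z-1)g]=\E[(Z-1)(g-1/L)].
\]
The last integrand is nonnegative, and it equals $(1-Z)^2/L$ when $Z\le1$. Hence $\Delta_k\ge c_0/L$, where $c_0=\E[(1-Z)^2\mathbf 1\{Z\le1\}]$. We have $c_0>0$ because $Z$ is nonconstant with mean one. Finally,
\[
V(\T_m)=w(L)=\Delta_k+\E g\le\Delta_k+\frac1L\le\Big(1+\frac1{c_0}\Big)\Delta_k.
\]

\section{Proof of Lemma~\ref{lm:protocol}}\label{app:protocol}
We use the following case of Anderson's inequality~\cite{anderson}: for each $t\ge0$, the probability $\PP(|u+\zeta|>t)$ is a nondecreasing function of $|u|$, $u\in\mathbb C$. In Steps 1--4 we consider an epoch with $n\ge2AN$. In particular, $n\ge N$ and $\kappa_n\ge n\ge4A$.

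\emph{Step 1: mean scores in a block.} Condition on everything that happened before a block $B$. The active set $S$ is then fixed. For each agent $i$, the variables $X_k=g_k(|y_i(k)|/\sigma_i)$, $k\in B$, are independent. Each stochastically dominates $g_k(|\zeta|)$, so $d_k\triangleq\E X_k-\mu_k\ge0$.

Suppose that $\rho_{ij}(k)\ge\rho$ for some $j\in S$. With probability $1/2$ we have $\Gamma_{ij}(k)=1$. Given any such choice of slots,
\[
y_i(k)/\sigma_i=a+U+\zeta,\qquad a=\sqrt{\rho_{ij}(k)}\,\eta_{ij}(k),
\]
where the three terms are independent and the contribution $U$ of the other agents is symmetric. The function $G(t)=\E[g_k(|t+\zeta|)]$ is nondecreasing on $[0,\infty)$, and $\max\{|a+U|,|a-U|\}\ge|a|$. Therefore
\[
\E\,G(|a+U|)\ge\tfrac12\big(\E\,G(|a|)+G(0)\big)\ge\mu_k+\Delta_k/2.
\]
For the other choices of slots the mean is at least $\mu_k$. Thus $d_k\ge\Delta_k/4$.

Now let $\emptyset\ne S\ne\mathcal V$. Since $\Delta_k\le1$, condition~\eqref{eq:matched} gives $V(\T_m)\le A$. The windows contained in $B$ therefore have total weight $\sum V(\T_m)\ge V(B)-2A\ge V(B)/2$. In each of them, Assumption~\ref{asm:windows} lets us select a step and a link of SNR at least $\rho$ from $S$ to its complement. Some $i\notin S$ receives the selected link in windows of total weight at least $V(B)/(2N)$. For this agent, \eqref{eq:matched} yields
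\begin{equation}\label{eq:drift}
\sum_{k\in B}d_k\ge\frac{V(B)}{8AN}\ge\frac{V(B)}{4n}.
\end{equation}

\emph{Step 2: errors of the test.} Let $T$ be the left side of~\eqref{eq:test}, and put $\lambda=1/(48n)$. The threshold in~\eqref{eq:test} is $2\lambda V(B)$. We use $e^z\le1+z+z^2$ for $z\le1$.

If $S=\emptyset$, then $\E e^{\lambda X_k}\le\exp(\lambda\mu_k+\lambda^2\nu_k)$. By Markov's inequality, a given agent becomes active with probability at most $e^{-\lambda^2V(B)}$.

If $\emptyset\ne S\ne\mathcal V$, consider the agent in~\eqref{eq:drift}. The function $z\mapsto e^{-\lambda z}+\lambda z/3$ is nonincreasing on $[0,1]$. Stochastic domination gives
\begin{align*}
\E e^{-\lambda X_k}&\le\E e^{-\lambda g_k(|\zeta|)}-\lambda d_k/3\\
&\le\exp(-\lambda\mu_k+\lambda^2\nu_k-\lambda d_k/3).
\end{align*}
By~\eqref{eq:drift}, $\sum_kd_k\ge12\lambda V(B)$, so $\E e^{-\lambda T}\le e^{-3\lambda^2V(B)}$. This agent thus stays passive with probability at most $e^{-\lambda^2V(B)}$. In both cases,
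\[
e^{-\lambda^2V(B)}\le e^{-\lambda^2\kappa_n}=\frac1{1000n^3}.
\]

\emph{Step 3: a round.} If all inputs are $0$, an incorrect round has a first activation, which occurs in a block with $S=\emptyset$. There are at most $nN\le n^2$ choices of block and agent. If some input is $1$, the round is correct unless the active set fails to grow in one of the $n$ blocks while $S\ne\mathcal V$. In either case, given the past, the round is incorrect with probability at most $1/(1000n)$.

\emph{Step 4: an epoch.} By successive conditioning and a union bound, the probability that at least $nb$ rounds are incorrect is at most
\[
\binom{176n^2b}{nb}(1000n)^{-nb}\le\Big(\frac{176e}{1000}\Big)^{nb}\le2^{-b}.
\]
Suppose that fewer than $nb$ rounds are incorrect. A message that was sent has output $1$ in more than $3nb$ of its rounds, at every agent. A message that was not sent shares fewer than $Nb\le nb$ rounds with the sent messages, so it has output $1$ in fewer than $2nb$ rounds. Every list then equals the set of sent messages.

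The tags are distinct except with probability at most $\binom N22^{-b}$. If they are distinct, this set has one element per agent. Hence, with probability at least $1-N^22^{-b}$, all new states are within $2^{-b}$ of $\bar x$. As the states lie in $[0,1]$, the mean square error after the epoch is at most $2N^22^{-b}$.

\emph{Step 5: all epochs.} Every epoch ends, because $V(k)\to\infty$. In both schedules, Step 4 applies to all sufficiently large $r$, with $b=2^r$. The failure probabilities are summable, so the Borel--Cantelli lemma gives almost sure convergence to $\bar x$.

An epoch has $176n^3b$ blocks, each of weight between $\kappa_n$ and $\kappa_n+1$. Its weight is therefore between $b$ and $C_1n^6b$ for an absolute constant $C_1$. Suppose that exactly $r\ge1$ epochs are complete after step $k$. In a fixed schedule, $V(k)\le4C_1n^62^r$. In the growing schedule,
\[
2^r\le V(k)\le4C_1(r+1)^62^r,
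\]
so $2^r\ge c_1V(k)/\ln^6(2+V(k))$ for an absolute $c_1>0$. Inserting these lower bounds on $b=2^r$ in $2N^22^{-b}$ proves the two estimates, once an epoch with $n\ge2AN$ is complete. Before that time the error is at most $1$, and $V(k)$ is bounded in terms of $A$ and $N$, or of $n$. These steps are covered by enlarging $C$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For a sequence $\tau=(\tau_m)$ with $\tau_m\in\T_m$, define an undirected network as follows. Agents $1,\ldots,N-1$ are permanently joined in a path by links of SNR $\rho$. Agents $1$ and $N$ are joined by a \emph{bridge} of SNR $\rho$ at the steps $\tau_m$ only. All other gains are zero. Assumption~\ref{asm:windows} holds for every $\tau$. We call $\{1,\ldots,N-1\}$ and $\{N\}$ the two \emph{sides}.

Fix the initial states. Let $\PP_\tau$ be the joint law of the seeds and the received signals on this network. In this appendix, $\PP$ is the mixture of the $\PP_\tau$ with independent $\tau_m$, each uniform on $\T_m$. Let $\QQ$ be the law when the bridge is never present. Under $\QQ$ the two sides are independent.

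Let $\F_m$ be generated by all seeds and all signals up to the end of window $m$, with $\F_0$ generated by the seeds. We use the conditional laws specified by~\eqref{eq:channel}, which are defined for every history. The Gaussian noise makes all conditional signal densities positive. Hence $\PP$ and $\QQ$ have the same null sets in each $\F_m$.

\begin{lemma}\label{lm:entropy}
Fix a side, integers $0\le m<m'$, and a history up to the end of window $m$. Let $Q'$ and $P'$ be the conditional laws, under $\QQ$ and $\PP$, of the signals received by this side in windows $m+1,\ldots,m'$. Then
\[
D(Q'\Vert P')\le C_0\sum_{l=m+1}^{m'}w(L_l).
\]
\end{lemma}
\begin{proof}
First let $m'=m+1$, and number the steps of this window $1,\ldots,L$. Let $i$ be the endpoint of the bridge on the chosen side, and let $j$ be the other endpoint. The direction $i\to j$ affects the transmissions of the other side only after the bridge step, and the chosen side does not hear them again in this window. We may therefore delete that direction without changing $P'$.

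Let $Z_t$ be the ratio of the conditional densities of $y_i(t)$ with and without the bridge, given the whole past. After the deletion, if the bridge occurs at step $t$, the law of all signals in the window has density $Z_t$ with respect to their law under $\QQ$. Averaging over $t$ and applying the data processing inequality, we get
\begin{equation}\label{eq:onewindow}
D(Q'\Vert P')\le\E_\QQ\Big[-\ln\Big(\frac1L\sum_{t=1}^LZ_t\Big)\Big],
\end{equation}
where $\E_\QQ$ is conditional on the fixed history.

Condition on the past of step $t$. Put $\theta=\Gamma_{ij}(t)|s_j(t)|/\sqrt P\in[0,1]$, and let $U$ be the contribution of the chosen side to $y_i(t)/\sigma_i$. Consider the random map
\[
\Phi(y)=\theta y+\sqrt{1-\theta^2}\,\zeta'+U,
\]
where $\zeta'$ is an independent copy of $\zeta$. Without the bridge, $y_i(t)/\sigma_i$ has the law of $\Phi(\zeta)$. With the bridge, it has the law of $\Phi(\sqrt\rho\,\eta+\zeta)$, by circular symmetry of $\eta$. By Lemma~\ref{lm:property}~a), the conditional law of $Z_t$ under $\QQ$ is thus the law of
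\[
\E[Z\mid\Phi(\zeta)],\qquad Z=\ell(|\zeta|).
\]
In particular, $Z_t$ has conditional mean one and $Z_t\ge\ell_0\triangleq\ell(0)$.

Put $\xi_t=(Z_t-1)/L$ and $\phi(z)=\min\{z^2,|z|\}$. The convex function equal to $z^2$ for $|z|\le1$ and to $2|z|-1$ otherwise lies between $\phi$ and $2\phi$. Jensen's inequality and $|Z-1|\le Z/\ell_0$ give
\begin{equation}\label{eq:increment}
\E_\QQ\,\phi(\xi_t)\le\frac{2}{\ell_0^2}\,\E\,\phi(Z/L)=\frac{2w(L)}{\ell_0^2L}.
\end{equation}

We now sum the increments, in the manner of~\cite{bahr}. The martingale $M_t=\xi_1+\cdots+\xi_t$ stays in $[\ell_0-1,\infty)$. On this interval, $\psi(z)=z-\ln(1+z)$ satisfies $0\le\psi''\le\ell_0^{-2}$, and $\psi'$ takes values in an interval of length $1/\ell_0$. Hence
\[
\psi(M_t)\le\psi(M_{t-1})+\psi'(M_{t-1})\xi_t+\ell_0^{-2}\phi(\xi_t).
\]
The linear term has mean zero. By~\eqref{eq:increment}, $\E_\QQ\,\psi(M_L)\le C_0w(L)$. Since $\E_\QQ M_L=0$, the right side of~\eqref{eq:onewindow} equals $\E_\QQ\,\psi(M_L)$. This proves the claim for one window.

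For several windows, consider window $l$ and condition also on the signals of the chosen side in windows $m+1,\ldots,l-1$. Under $\PP$, the law of its signals in window $l$ is a mixture, over the past of the other side, of the one-window laws just treated. Under $\QQ$, the law does not depend on the past of the other side. Relative entropy is convex in its second argument, so the conditional relative entropy is at most $C_0w(L_l)$. The chain rule completes the proof.
\end{proof}

In both parts of the theorem we use the initial vectors $(0,\ldots,0,0)$ and $(1,\ldots,1,0)$. Their averages are $0$ and $(N-1)/N\ge1/2$. Under $\QQ$, the process $x_N(\cdot)$ has the same law for both.

\emph{Proof of a).} One of the events $\{x_N(k)\ge1/4\}$ and $\{x_N(k)<1/4\}$ has $\QQ$-probability at least $1/2$. Call it $E$. Choose the first initial vector in the first case and the second vector otherwise. Then $|x_N(k)-\bar x|\ge1/4$ on $E$.

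Apply Lemma~\ref{lm:entropy} to the side $\{N\}$, from $m=0$ to the window containing $k$, and average over the seeds. Since $w\le1$, data processing gives
\[
C_0(I(k)+1)\ge\QQ(E)\ln\frac1{\PP(E)}-\ln2.
\]
Thus $\PP(E)\ge\frac14e^{-2C_0(I(k)+1)}$. Some $\tau$ has $\PP_\tau(E)\ge\PP(E)$, and~\eqref{eq:lower} follows.

\emph{Proof of b).} Suppose that mean square average consensus holds for every $\tau$ and both initial vectors. By bounded convergence over $\tau$, the sequence $x_N(k)$ is Cauchy in $\PP$-probability, and $x_1(k)-x_N(k)\to0$ in $\PP$-probability. Choose a deterministic subsequence $(k_l)$, common to the two initial vectors, along which both states converge $\PP$-almost surely. Define the extended real variables
\[
u=\limsup_lx_1(k_l),\qquad v=\limsup_lx_N(k_l).
\]
Each is determined by the seeds and signals of one side, and $u=v$ holds $\PP$-almost surely.

Fix one of the initial vectors, and set
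\[
\epsilon_m=\Big(\frac{C_0}2\sum_{l>m}w(L_l)\Big)^{1/2}\longrightarrow0.
\]
For an event $E$ determined by one side, Lemma~\ref{lm:entropy} and Pinsker's inequality give
\begin{equation}\label{eq:tv}
|\PP(E\mid\F_m)-\QQ(E\mid\F_m)|\le\epsilon_m.
\end{equation}
For each history, this holds first for events that involve finitely many steps. It extends to the $\sigma$-field they generate by the monotone class theorem.

Let $q$ be rational. Since $\PP(u=v)=1$, \eqref{eq:tv} implies
\[
|\QQ(u\le q\mid\F_m)-\QQ(v\le q\mid\F_m)|\le2\epsilon_m
\]
$\PP$-almost surely. This inequality defines an event in $\F_m$, so it also holds $\QQ$-almost surely. As $m\to\infty$, L\'evy's zero--one law gives $\mathbf 1\{u\le q\}=\mathbf 1\{v\le q\}$ $\QQ$-almost surely. Hence $\QQ(u=v)=1$.

Under $\QQ$, $u$ and $v$ are independent, so $v$ equals a constant $v_0$ almost surely. This constant is the same for both initial vectors, because the $\QQ$-law of $v$ is the same. Moreover, $\QQ(v=v_0\mid\F_m)=1$ almost surely under $\QQ$, and hence under $\PP$. By~\eqref{eq:tv}, $\PP(v=v_0)\ge1-\epsilon_m$ for every $m$, so $\PP(v=v_0)=1$.

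Consequently, for almost every $\tau$ and both initial vectors, $x_N(k_l)\to v_0$ holds $\PP_\tau$-almost surely, and the consensus value is $x^*=v_0$. The condition $\E[x^*]=\bar x$ now requires both $v_0=0$ and $v_0=(N-1)/N$. This is a contradiction.

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
For a partition into windows, let $t_m$ be the first step of $\T_m$. Thus $t_1=1$ and $t_{m+1}=t_m+L_m$.

a) The scores~\eqref{eq:universal} are nondecreasing with values in $[0,1]$. They satisfy
\[
\E[g_k(|\zeta|)^2]\le\frac12\Big(\frac{e^{-1}}k+\frac1k\Big)\le\nu_k,
\]
and $V(k)\to\infty$. Under Rayleigh fading,
\[
2\Delta_k=\frac{e^{-1/(1+\rho)}-e^{-1}}{\sqrt k}+\big(k^{-1/(1+\rho)}-k^{-1}\big).
\]
The first term is positive. The second vanishes at $k=1$ and is at least $(1-2^{-\rho/(1+\rho)})k^{-1/(1+\rho)}$ for $k\ge2$. Since $1-\delta^*=\min\{1/2,1/(1+\rho)\}$, there is $c_\rho>0$ with $\Delta_k\ge c_\rho k^{\delta^*-1}$ for all $k$.

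For the analysis only, take $L_m=\lceil Kt_m^{\delta^*}\rceil$. Assumption~\ref{asm:windows} holds because $\delta\le\delta^*$. Every $k\in\T_m$ satisfies $k\le(K+2)t_m$, so
\[
V(\T_m)\le(K+1)t_m^{\delta^*-1}\le\frac{(K+1)(K+2)}{c_\rho}\,\Delta_k.
\]
The scores are therefore matched, and Lemma~\ref{lm:protocol} applies.

b) and c) We compare Assumption~\ref{asm:poly} with two partitions. For the first, $L_m=\lceil Kt_m^\delta\rceil$, Assumption~\ref{asm:poly} implies Assumption~\ref{asm:windows}.

For the second, put $K'=\min\{1,K/3\}$ and $L_m=\max\{1,\lfloor K't_m^\delta\rfloor\}$. Here Assumption~\ref{asm:windows} implies Assumption~\ref{asm:poly}. Indeed, let $k\in\T_m$. If $L_m=1$, then $\T_m=\{k\}$. Otherwise $L_m\le K'k^\delta\le k$, so $t_{m+1}\le2k$ and $L_{m+1}\le2K'k^\delta$. Then $L_m+L_{m+1}\le Kk^\delta$. In either case, the interval in Assumption~\ref{asm:poly} contains a whole window.

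For both partitions, the window containing step $t$ has length $L(t)\asymp t^\delta$, and
\begin{equation}\label{eq:count}
I(k)\le\sum_{t=1}^k\frac{w(L(t))}{L(t)}\le I(k)+1.
\end{equation}
By~\eqref{eq:rayleigh}, the summand is of order $t^{-\delta/\delta^*}$, with an additional factor $\ln(1+t^\delta)$ when $\rho=1$.

If $\delta>\delta^*$, the series converges, and Theorem~\ref{thm:lower}~b) for the second partition proves b). If $\delta<\delta^*$, then $I(k)=k^{1-\delta/\delta^*+o(1)}$ for both partitions. The bound~\eqref{eq:upper} for the first and the bound~\eqref{eq:lower} for the second prove c).

\end{document}
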